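\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fb}{\mathsf{m}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\gt}{\widetilde{g}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{\bf Exact Statistical and Computational Limits for the Baum-Welch Algorithm in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden Markov mixture of two isotropic Gaussians is the basic test case for the theory of the Baum-Welch algorithm. Existing guarantees for the algorithm require a strong signal, a good initialization, and many more samples than dimensions. We study the regime in which the sample size $n$ is proportional to the dimension $d$, for every fixed signal strength $\eta$ and every fixed correlation $\rho$ between consecutive hidden states. We determine the exact limiting minimax risk, both for estimating the mean and for decoding the states. Nontrivial inference is possible if and only if $(n/d)\,\eta^4(1+\rho^2)/(1-\rho^2)>1$ in the limit. Throughout this region, every estimator that is a fixed point of Baum-Welch, including the maximum likelihood estimate, is strictly suboptimal for the mean. Correcting the E-step and the M-step by one term each, and rescaling, removes the deficit. The resulting polynomial-time algorithm attains the minimax risk to any fixed accuracy, and is given neither $\eta$, nor $\rho$, nor an initial estimate. The model therefore has no gap between statistical and computational limits. The reason is a scaling inequality for the forward-backward smoother, which makes the population form of the corrected updates a global contraction.
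\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) are usually fitted by the Baum-Welch algorithm~\cite{Baum}, which alternates between smoothing the hidden states and refitting the parameters. The likelihood is not concave, so a theory for this algorithm has to say both where the iterates go and how good their limit is.

Yang, Balakrishnan and Wainwright~\cite{YBW} gave such a theory. Their concrete example is a symmetric two-state chain with Gaussian outputs centered at $\pm\mu^*\in\R^d$. They assume that the signal-to-noise ratio exceeds a large constant, that the initial point lies within $\|\mu^*\|/4$ of the truth, and that $n\gtrsim d\log^2d$. The iterates then converge geometrically to within the minimax rate, up to logarithmic factors. In their analysis, the dependence between hidden states enters as a cost.

Dependence is also a source of information, and this matters most when data are scarce. Suppose that $n$ is comparable to $d$, so that $\mu^*$ cannot be estimated consistently. How much can be learned, and how much of it is due to the memory of the chain? Does Baum-Welch extract all of it? If not, does any efficient algorithm? This paper answers these questions exactly for the same model.

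\subsection{Related work and our contributions}

Zhang and Weinberger~\cite{ZW} showed that memory improves the minimax rate for the mean, and listed a sharp analysis of Baum-Welch among their open directions. Karagulyan and Ndaoud~\cite{KN} improved the upper bounds and studied adaptation to the transition probability. Kaddouri and Ndaoud~\cite{KaN} characterized almost full and exact recovery of the states. These results allow the mixing time to grow with $n$, which ours do not. In the proportional regime, however, the optimal errors are of constant order, and these results identify neither their values nor the point at which learning becomes possible. Exact answers are known for independent states~\cite{Lesieur,Miolane}.

Our first result (Theorem~\ref{thm:pop}) is a scaling inequality for the smoother. It implies that a scalar recursion, which describes a corrected form of Baum-Welch, has a globally attracting fixed point $s^*$. Our second result (Theorem~\ref{thm:alg}) shows that the corrected algorithm reaches this fixed point from the data alone. Our third result (Theorem~\ref{thm:lower}) shows that no estimator does better. Finally, Theorem~\ref{thm:bw} shows that the uncorrected algorithm cannot converge to an optimal estimate, however it is initialized from the data.

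Several of our tools come from elsewhere. The corrected updates are an instance of approximate message passing (AMP)~\cite{BM,RF}, and the added terms are its Onsager terms. We analyze them by Bolthausen's conditioning method~\cite{Bolt}. See~\cite{BMN} for a general theory with non-separable nonlinearities, and~\cite{Schniter} for an earlier combination of AMP with Markov chain priors. Spectral methods adapted to a structured prior appear in~\cite{Aubin}, and spectral initialization of AMP in~\cite{MV}. Variational formulas for the mutual information of low-rank models are known for very general priors~\cite{CMX}. We derive the one that we need by an area argument in the spirit of~\cite{DAM}, integrating over the sample size.

These tools do not decide whether an efficient algorithm is optimal. Indeed, AMP is believed to fall short of the statistical limit already for independent mixtures with many components~\cite{Lesieur}. To settle the matter for our model, we use a comparison of channels due to Evans, Kenyon, Peres and Schulman~\cite{EKPS}. The idea of using that comparison to prove uniqueness of a fixed point is due to Yu and Polyanskiy~\cite{YP}, who treated belief propagation on trees.

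Section~\ref{sec:background} sets up the model, and Section~\ref{sec:main} states the main results. Section~\ref{sec:concrete} gives their consequences for the minimax risk and for the standard algorithm. The proofs are in Section~\ref{sec:proofs}, with some technical steps in the appendices.

\section{Background and problem set-up}
\label{sec:background}

\subsection{Notation and assumptions}

Let $(Z_i)_{i\in\mathbb Z}$ be a stationary symmetric Markov chain on $\{-1,1\}$ with $\E Z_iZ_{i+1}=\rho$. As in~\cite{YBW}, we assume that $|\rho|\le b$ for a known $b\in(0,1)$, and that the noise variance is known. After rescaling, we observe
\[
X_i=Z_i\mu^*+W_i,\qquad i=1,\dots,n,
\]
where the $W_i\sim N(0,I_d)$ are independent of each other and of the chain. In matrix form, $X=Z\mu^{*T}+W\in\R^{n\times d}$. All limits are taken as
\[
n,d\to\infty,\qquad n/d\to\kappa\in(0,\infty),\qquad \|\mu^*\|\to\eta\in(0,\infty),
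\]
with $\rho$ fixed. Here $\|\cdot\|$ is the Euclidean norm. We write w.h.p.\ for ``with probability tending to one''. For vectors, the symbols $o_P$ and $O_P$ refer to the norm. We set $\sign(0)=1$ and
\[
\chi:=\sum_{j\in\mathbb Z}\rho^{2|j|}=\frac{1+\rho^2}{1-\rho^2}.
\]

\subsection{Baum-Welch updates}

Given a vector of \emph{fields} $h\in\R^n$, tilt the law of the chain by $e^{\ip zh}$, and let $\fb(h;\rho)\in[-1,1]^n$ be the mean of the tilted law. The forward-backward algorithm computes it in time $O(n)$:
\begin{equation}\label{eq:fb}
\fb_i=\tanh(h_i+u_i^-+u_i^+),\qquad
u_i^{\pm}=\artanh\big(\rho\tanh(h_{i\pm1}+u^\pm_{i\pm1})\big),\qquad u_1^-=u_n^+=0.
\end{equation}
At the current parameters $(\mu,\rho')$, the Baum-Welch update of the mean is
\begin{equation}\label{eq:bw}
\mu\longmapsto \tfrac1nX^T\fb(X\mu;\rho').
\end{equation}

The map $y\mapsto\artanh(\rho\tanh y)$ has derivative at most $b$ in absolute value, and its derivative in $\rho$ is at most $1/(1-b^2)$ in absolute value. Hence
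\begin{equation}\label{eq:lip}
\frac{\partial\fb_i}{\partial h_i}=1-\fb_i^2,\qquad
\Big|\frac{\partial\fb_i}{\partial h_j}\Big|\le b^{|i-j|},\qquad
\|\fb(h;\rho)-\fb(h';\rho')\|\le C_b\big(\|h-h'\|+\sqrt n\,|\rho-\rho'|\big).
\end{equation}
The Jacobian at $h=0$ is the matrix $R_\rho:=(\rho^{|i-j|})_{ij}$. Appending zero fields at either end does not change $\fb_i$. By~\eqref{eq:lip}, the definition therefore extends to two-sided sequences with $\sum_jb^{|j|}|h_j|<\infty$.

\subsection{A one-dimensional benchmark}

Projecting the data on a fixed direction gives a scalar HMM. For $s\ge0$, let $h_i=sZ_i+\sqrt s\,g_i$ for $i\in\mathbb Z$, with independent standard Gaussians $g_i$. Then $\fb_0(h;\rho)=\E[Z_0\mid h]$. We define
\begin{equation}\label{eq:Gamma}
\Gamma(s):=\E\,\fb_0(h;\rho)^2=\E\,Z_0\fb_0(h;\rho),\qquad
\Err(s):=\tfrac12\big(1-\E|\fb_0(h;\rho)|\big).
\end{equation}
Thus $1-\Gamma(s)$ is the mean-squared error of the optimal smoother at signal-to-noise ratio $s$, and $\Err(s)$ is its probability of error. Both are continuous. The function $\Gamma$ is positive for $s>0$, and it is nondecreasing because $s$ can be lowered by adding noise.

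\section{Main results}
\label{sec:main}

We first introduce the corrected updates and their population analog. We then analyze the population recursion, give a guarantee for the complete algorithm, and state a matching lower bound.

\subsection{Corrected updates and their population analog}

When $d$ is comparable to $n$, each half of the update~\eqref{eq:bw} returns to the other half an echo of its own previous output. The \emph{corrected Baum-Welch updates} subtract these echoes. Starting from $\mu^0$ and $m^{-1}=0$, they are
\begin{subequations}\label{eq:cbw}
\begin{align}
\text{E-step:}\quad& h^t=X\mu^t-\tfrac dn\,c_{t-1}m^{t-1},\qquad m^t=\fb(h^t;\rho),\\
\text{M-step:}\quad& \mu^{t+1}=c_t\Big[\tfrac1nX^Tm^t-(1-\gamma_t)\mu^t\Big],
\end{align}
\end{subequations}
where $\gamma_t:=\|m^t\|^2/n$ and $c_t:=\eta^2/(d/n+\eta^2\gamma_t)$. An iteration costs $O(nd)$ operations, as before. The role of the population operator is played by the scalar recursion
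\begin{equation}\label{eq:se}
s_{t+1}=\Psi(s_t),\qquad \Psi(s):=\frac{\kappa\eta^4\,\Gamma(s)}{1+\kappa\eta^2\,\Gamma(s)}.
\end{equation}

\begin{proposition}\label{prop:se}
Let $\mu^0=\nu+o_P(1)$, where $\nu$ is independent of $(Z,W)$, and both $\ip\nu{\mu^*}$ and $\|\nu\|^2$ converge in probability to $s_0>0$. Run the updates~\eqref{eq:cbw} with any consistent estimates of $\eta$ and of $\rho$, the latter in $[-b,b]$. Then for each fixed $t$, in probability,
\begin{gather*}
\ip{\mu^t}{\mu^*},\ \|\mu^t\|^2\to s_t,\qquad
\tfrac1n\ip{m^t}Z,\ \tfrac1n\|m^t\|^2\to\Gamma(s_t),\\
\tfrac1n\ip{\sign m^t}Z,\ \tfrac1n\|m^t\|_1\to1-2\Err(s_t).
\end{gather*}
\end{proposition}

The proof is in Appendix~\ref{app:se}.

\subsection{Analysis of the population recursion}

If $\Psi$ had several stable fixed points, an algorithm with little initial information would stop at the smallest one, and exhaustive search might do better. Our first theorem rules this out.

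\begin{theorem}\label{thm:pop}
Let $\rho\in(-1,1)$ and $\kappa,\eta>0$ be arbitrary.
\begin{enumerate}
\item[(a)] \emph{Scaling inequality:} The ratio $\Gamma(s)/s$ is nonincreasing on $(0,\infty)$, and tends to $\chi$ as $s\downarrow0$.
\item[(b)] \emph{Convergence guarantee:} If $\kappa\eta^4\chi\le1$, the only fixed point of $\Psi$ is $s^*:=0$. If $\kappa\eta^4\chi>1$, there is exactly one positive fixed point $s^*$. It satisfies $s^*<\eta^2$, and for every $s_0>0$,
\begin{equation}\label{eq:rate}
\Big|\frac1{s_t}-\frac1{s^*}\Big|\le\Big(1-\frac{s^*}{\eta^2}\Big)^t\,\Big|\frac1{s_0}-\frac1{s^*}\Big|.
\end{equation}
\end{enumerate}
Moreover, $s^*$ is continuous in $(\kappa,\eta)$ and nondecreasing in $\kappa$.
\end{theorem}

We say that the model is \emph{above threshold} if $\kappa\eta^4\chi>1$.

\subsection{Sample-based results}
\label{sec:alg}

Proposition~\ref{prop:se} requires a start that is informative but nearly independent of the noise. We construct one with the help of a short held-out segment. The algorithm has three tuning constants: a fraction $\vartheta\in(0,1)$, a resolution $N$, and an iteration count $T$. Let $I$ consist of the last $\lfloor\vartheta n\rfloor$ time indices, let $X^\circ$ be the matrix of the remaining rows, and write $\operatorname{avg}$ for an average over $I$.

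\begin{enumerate}
\item For each pair $(\rho',c)=(bj/N,k/N)$ with integers $|j|\le N$ and $1\le k\le N^2$, compute a top right singular vector $u$ of $D^{1/2}X^\circ$, where
\begin{equation}\label{eq:D}
D=cR_{\rho'}(\mathrm{Id}+cR_{\rho'})^{-1}.
\end{equation}
Keep the candidate $u$ that maximizes $A:=\operatorname{avg}\ip{X_i}u^2-1$. If $A\le1/N$, return $\widehat\mu=0$ and $\widehat m=0$.
\item Let $y_i=\ip{X_i}u$ for $i\in I$, and set $y_{n+1}=0$. Define
\[
r=\operatorname{avg}(y_iX_i)-u,\qquad v=\frac{(1+A)d}{A|I|},\qquad J=\lceil v\rceil,\qquad
\widehat\eta^2=\max\Big\{\frac{\|r\|^2}A-v,\ A\Big\}.
\]
Let $\widehat\rho$ be the projection of $\operatorname{avg}(y_iy_{i+1})/A$ on $[-b,b]$. Draw $\xi\sim N(0,I_d)$ and set
\[
\mu^0=\frac{\widehat\eta^2}{\widehat\eta^2+J}\Big(\frac r{\sqrt A}+\sqrt{\frac{J-v}d}\,\xi\Big).
\]
\item Run the updates~\eqref{eq:cbw} on $X^\circ$ with parameters $(\widehat\eta,\widehat\rho)$. Return the iterates at step $T$ as $\widehat\mu$ and $\widehat m$, padding the latter with zeros on $I$.
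\end{enumerate}

\begin{theorem}[Corrected Baum-Welch]\label{thm:alg}
Fix $\kappa,\eta,\rho$ and $\epsilon>0$. Take $\vartheta$ small enough, then $N$ large enough, and then $T$ large enough, all independent of $n$. Then w.h.p.\ there is a sign $\sigma$ such that
\begin{gather*}
\|\widehat\mu-\sigma\mu^*\|^2\le\eta^2-s^*+\epsilon,\qquad
\tfrac1n\|\widehat m-\sigma Z\|^2\le1-\Gamma(s^*)+\epsilon,\\
\tfrac1n\#\{i:\sign\widehat m_i\ne\sigma Z_i\}\le\Err(s^*)+\epsilon.
\end{gather*}
\end{theorem}

The total cost is a constant number of matrix decompositions and of forward-backward passes.

\subsection{Lower bounds}

In the next result, estimators may be randomized, may know $\eta$ and $\rho$, and may use unlimited computation. For $\widehat Z\in\{-1,1\}^n$, define the loss
\[
L(\widehat Z,Z):=\min_{\sigma=\pm1}\tfrac1n\#\{i:\widehat Z_i\ne\sigma Z_i\}.
\]

\begin{theorem}\label{thm:lower}
Let $\mu^*$ be uniform on the sphere of radius $\eta$, and let $\epsilon>0$. Consider any estimators $u\in\R^d$ and $w\in\R^n$ of unit norm, and any estimator $\widehat Z\in\{-1,1\}^n$. Then w.h.p.
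\[
\ip u{\mu^*}^2\le s^*+\epsilon,\qquad \tfrac1n\ip wZ^2\le\Gamma(s^*)+\epsilon,\qquad L(\widehat Z,Z)\ge\Err(s^*)-\epsilon.
\]
\end{theorem}

\section{Concrete consequences}
\label{sec:concrete}

\subsection{The exact minimax risk}

\begin{corollary}\label{cor:minimax}
For all $\kappa,\eta>0$ and $\rho\in(-1,1)$,
\[
\inf_{\widehat\mu}\sup_{\|\mu^*\|=\eta}\E\min_{\sigma=\pm1}\|\widehat\mu-\sigma\mu^*\|^2\to\eta^2-s^*,\qquad
\inf_{\widehat Z}\sup_{\|\mu^*\|=\eta}\E\,L(\widehat Z,Z)\to\Err(s^*).
\]
These limits improve on the trivial values $\eta^2$ and $1/2$ if and only if $\kappa\eta^4\chi>1$.
\end{corollary}

The upper bounds follow from Theorem~\ref{thm:alg}, once $\widehat\mu$ is projected on the ball of radius $\eta$ to make the loss bounded. The lower bounds follow from Theorem~\ref{thm:lower}, because the squared distance from $\mu^*$ to the line through $u$ is $\eta^2-\ip u{\mu^*}^2$.

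\paragraph{Remarks:} For decoding, the high-dimensional problem is exactly as hard as a scalar HMM with known parameters and signal-to-noise ratio $s^*$. Memory divides the sample size needed for learning by $\chi$. If the state flips with probability $p$, then $\chi=1/(2p(1-p))-1$, which is about $9.5$ for $p=0.05$. The bounds $\Gamma(s)\le1$ and $\Gamma(s)\le\chi s$ give, above threshold,
\[
s^*\le\min\Big\{\frac{\kappa\eta^4}{1+\kappa\eta^2},\ \eta^2-\frac1{\kappa\eta^2\chi}\Big\}.
\]
The first term is the effective signal strength that governs recovery in~\cite{KaN}. The second vanishes at the threshold.

\subsection{The uncorrected algorithm}

Call an estimator $\widetilde\mu$ a \emph{Baum-Welch estimator} if it is a fixed point of~\eqref{eq:bw} for some $\rho'\in[-b,b]$, which may depend on the data. This class contains the maximum likelihood estimate, with $\rho$ known or unknown. It also contains the limit of any convergent run of Baum-Welch from a random or data-driven start.

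\begin{theorem}\label{thm:bw}
Suppose that the model is above threshold, and let $\mu^*$ be uniform on the sphere of radius $\eta$. There is a constant $\delta=\delta(\kappa,\eta,\rho,b)>0$ such that every Baum-Welch estimator satisfies, w.h.p.,
\[
\min_{a\in\R}\|a\widetilde\mu-\mu^*\|^2\ge\eta^2-s^*+\delta.
\]
\end{theorem}

Thus the direction of the estimate is itself suboptimal, and shrinkage cannot repair it.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:pop}}

\paragraph{Part (a):} We describe an experiment $P$ on a uniform bit $Z_0\in\{-1,1\}$ by the law of its posterior mean $M$. All our experiments are symmetric, meaning that $M$ and $-M$ have the same law. In that case $|M|$ is independent of $Z_0$, and given $|M|=x$, the sign of $M$ is $Z_0$ times an independent sign of mean $x$.

Write $P\preceq P'$ if $\E\phi(M)\le\E\phi(M')$ for every continuous convex $\phi$. By symmetry, it suffices to test even functions $\phi$. By Blackwell's theorem~\cite{Blackwell}, this relation holds if and only if $P$ can be simulated from $P'$.

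We use two operations. The experiment $P\star P'$ observes both $P$ and $P'$, conditionally independently given $Z_0$. For $\theta\in[0,1]$, the experiment $B_\theta P$ applies $P$ to the product of $Z_0$ with an independent sign of mean $\theta$. Its posterior mean is $\theta M$. Both operations preserve $\preceq$, and the operators $B_\theta$ commute with one another.

The basic comparison, from~\cite{EKPS}, is
\begin{equation}\label{eq:stringy}
B_\theta(P\star P')\preceq B_\theta P\star B_\theta P'.
\end{equation}
To verify it, condition on $|M|=x$ and $|M'|=y$. On either side, the absolute posterior mean equals
\[
\frac{\theta(x+y)}{1+z}\ \text{ with probability }\frac{1+z}2,\qquad
\frac{\theta|x-y|}{1-z}\ \text{ with probability }\frac{1-z}2,
\]
where $z=xy$ on the left and $z=\theta^2xy$ on the right. Both laws have mean $\theta\max\{x,y\}$, and the atoms on the left lie between the two atoms on the right. This proves~\eqref{eq:stringy}.

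Let $G_s$ be the experiment that observes $sZ_0+\sqrt s\,g_0$, and let $S_x$ be the one with $|M|=x$. Iterating~\eqref{eq:stringy} gives $B_\theta(S_x^{\star k})\preceq S_{\theta x}^{\star k}$. Take $x=\sqrt{s/k}$ and let $k\to\infty$. The central limit theorem for the log-likelihood ratios yields
\begin{equation}\label{eq:gauss}
B_\theta G_s\preceq G_{\theta^2s}.
\end{equation}

Now let $H_k(s)$ be the experiment on $Z_0$ that observes $h_1,\dots,h_k$, with $H_0(s)$ uninformative. The Markov property gives $H_k(s)=B_{|\rho|}(G_s\star H_{k-1}(s))$. By~\eqref{eq:stringy}, \eqref{eq:gauss} and induction,
\[
B_\theta H_k(s)=B_{|\rho|}B_\theta\big(G_s\star H_{k-1}(s)\big)
\preceq B_{|\rho|}\big(G_{\theta^2s}\star H_{k-1}(\theta^2s)\big)=H_k(\theta^2s).
\]
By reversibility, observing $h_{-k},\dots,h_k$ is the experiment $P_k(s)=H_k(s)\star G_s\star H_k(s)$. Hence $B_\theta P_k(s)\preceq P_k(\theta^2s)$. Taking $\phi(M)=M^2$ and letting $k\to\infty$ gives $\theta^2\Gamma(s)\le\Gamma(\theta^2s)$, which is the claimed monotonicity.

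As $s\downarrow0$, the variable $\fb_0(h;\rho)/\sqrt s$ converges to $\sum_j\rho^{|j|}g_j$. By~\eqref{eq:lip}, it is dominated by $\sum_jb^{|j|}(1+|g_j|)$. Therefore $\Gamma(s)/s\to\chi$.

\paragraph{Part (b):} By part (a), the function
\begin{equation}\label{eq:ratio}
\frac s{\Psi(s)}=\frac s{\kappa\eta^4\Gamma(s)}+\frac s{\eta^2}
\end{equation}
is continuous and strictly increasing. It tends to $1/(\kappa\eta^4\chi)$ at zero and exceeds one at $\eta^2$. It is also continuous in $(\kappa,\eta)$ and decreasing in $\kappa$. These facts give all the assertions except~\eqref{eq:rate}.

In the variable $x=1/s$, the recursion reads $x_{t+1}=\eta^{-2}+f(x_t)$, with $f(x)=1/(\kappa\eta^4\Gamma(1/x))$. The function $f$ is nondecreasing and $f(x)/x$ is nonincreasing. Hence, with $x^*=1/s^*$,
\[
|f(x)-f(x^*)|\le\frac{f(x^*)}{x^*}\,|x-x^*|=\Big(1-\frac{s^*}{\eta^2}\Big)|x-x^*|,
\]
and~\eqref{eq:rate} follows. \qed

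\subsection{Proof of Theorem~\ref{thm:alg}}
\label{sec:proofalg}

We begin above threshold. The following lemma is proved in Appendix~\ref{app:spectral}.

\begin{lemma}\label{lem:spectral}
Suppose that $\kappa\eta^4\chi>1$. There are $a_0>0$ and a neighborhood of $(\rho,1/(\kappa\eta^2\chi))$ in $[-b,b]\times(0,\infty)$ such that, for each $(\rho',c)$ in it, a top right singular vector $u$ of $D^{1/2}X$ satisfies $|\ip u{\mu^*}|\ge a_0$ w.h.p.
\end{lemma}

Choose $\vartheta$ so that the ratio $\kappa^\circ=(1-\vartheta)\kappa$ is still above threshold, and apply the lemma to $X^\circ$.

Fix one of the finitely many candidates $u$, and let $a=\ip u{\mu^*}$. The held-out noise is independent of $(X^\circ,Z)$. Hence $y_i=aZ_i+\ip{W_i}u$, where the noise terms are independent standard Gaussians. The law of large numbers gives
\[
A=a^2+o_P(1),\qquad \operatorname{avg}(y_iZ_i)=a+o_P(1),\qquad \operatorname{avg}(y_iy_{i+1})=a^2\rho+o_P(1).
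\]
For large $N$, the grid meets the neighborhood in Lemma~\ref{lem:spectral} and $a_0^2>1/N$. So w.h.p.\ the algorithm does not stop at step 1.

Decompose $X_i=y_iu+Z_i(\mu^*-au)+W_i^\perp$, where $W_i^\perp$ is the component of $W_i$ orthogonal to $u$. Given $(X^\circ,Z,y)$, the vector $\sum_{i\in I}y_iW_i^\perp/\|y\|$ is standard Gaussian on $u^\perp$. Add an independent Gaussian component along $u$ to obtain a vector $g\sim N(0,I_d)$ that is independent of $(X^\circ,Z,y)$. Then
\[
r=Au+\operatorname{avg}(y_iZ_i)(\mu^*-au)+\sqrt{\frac{1+A}{|I|}}\,g+o_P(1)
=a\mu^*+\sqrt{\frac{1+A}{|I|}}\,g+o_P(1).
\]
The terms in $u$ cancel, and this removes the dependence on the noise in $X^\circ$.

On the event $A>1/N$, it follows that $r/\sqrt A=\sigma\mu^*+\sqrt{v/d}\,g+o_P(1)$, where $\sigma=\sign a$. On this event, $\widehat\eta$ and $\widehat\rho$ are consistent and $J$ is bounded by a constant. Since $v$ and $J$ are functions of $y$, the vector $g'=\sigma(\sqrt v\,g+\sqrt{J-v}\,\xi)/\sqrt J$, defined as $g$ off this event, is standard Gaussian and independent of $(X^\circ,Z)$. When $J=j$, we therefore have
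\[
\sigma\mu^0=\nu_j+o_P(1),\qquad \nu_j:=\frac{\eta^2}{\eta^2+j}\Big(\mu^*+\sqrt{j/d}\,g'\Big).
\]
The vector $\nu_j$ satisfies the hypothesis of Proposition~\ref{prop:se} with $s_0=\eta^4/(\eta^2+j)$.

The iterates are odd functions of $\mu^0$. We apply Proposition~\ref{prop:se} on each of the finitely many events that specify the selected candidate and the value of $J$, replacing the inputs by $(\nu_j,\eta,\rho)$ off that event. By~\eqref{eq:rate}, all the resulting values of $s_T$ approach $s^*(\kappa^\circ)$ as $T$ grows. Finally, $s^*(\kappa^\circ)\to s^*$ as $\vartheta\to0$, and the held-out indices add at most $\vartheta$ to the two decoding errors. This proves the theorem above threshold. The same argument shows that
\begin{equation}\label{eq:l1}
\tfrac1n\|\widehat m\|_1\le1-2\Err(s^*)+\epsilon\quad\text{w.h.p.}
\end{equation}

If $\kappa\eta^4\chi\le1$, we use the first bound of Theorem~\ref{thm:lower}, whose proof relies only on the case already established. The law of $a^2$ is invariant under rotations of $\mu^*$, so that bound applies to a fixed $\mu^*$. It also applies when $\|\mu^*\|$ merely converges to $\eta$. Indeed, by adding noise and rescaling, such data can be simulated from data with any fixed $\eta'>\eta$, and $s^*$ is continuous. Hence $a\to0$ in probability for every candidate. The algorithm returns zero w.h.p., which meets the stated bounds with $s^*=0$. \qed

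\subsection{Proof of Theorem~\ref{thm:lower}}

A good estimator lets us predict new data, and so forces the marginal likelihood to grow. We show that the corrected algorithm already accounts for all of this growth.

We first work with the prior $\mu^*\sim N(0,(\eta^2/d)I_d)$. Let $p_\mu$ be the density of the data given the mean $\mu$, let $\bar p$ be its prior average, and define
\[
F(n):=\E\log\frac{\bar p(X)}{p_0(X)},\qquad \psi(s):=\frac12\int_0^s\Gamma(t)\,dt.
\]
We will prove that $F(n)/d$ converges to
\begin{equation}\label{eq:Phi}
\Phi(\kappa):=\max_{0\le q<1}\Big\{\kappa\,\psi(\eta^2q)+\tfrac12\big(q+\log(1-q)\big)\Big\}.
\end{equation}
The derivative of the objective has the sign of $\Psi(\eta^2q)-\eta^2q$. By the monotonicity of~\eqref{eq:ratio}, the unique maximizer is $q^*=s^*/\eta^2$. The envelope theorem gives $\Phi'(\kappa)=\psi(s^*)$, and $\Phi(0)=0$.

\subsubsection{Adding observations}

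For $k\ge1$, define
\[
\phi_k(a,s):=\frac1k\,\E\log\E_z\exp\Big(\sum_{i=1}^kz_i(aZ_i+\sqrt s\,g_i)\Big)-\frac s2,
\]
where $\E_z$ averages over an independent copy of the chain. On $k$ observations, the expectation of $\log(p_\nu/p_0)$ is $k\phi_k(\ip\nu{\mu^*},\|\nu\|^2)$. The function $\phi_k$ is convex and even in $a$, so it is nondecreasing in $|a|$. By Gaussian integration by parts, $\psi_k(s):=\phi_k(s,s)$ has derivative $\E\|\fb(sZ+\sqrt s\,g;\rho)\|^2/(2k)$. Hence $\psi_k\to\psi$.

Let $u_1,u_2$ be unit-norm estimators based on the first $n$ observations, and let $\lambda_1,\lambda_2\ge0$. We claim that
\begin{equation}\label{eq:rows}
F(n+k)-F(n)\ge k\,\E\max_{j=1,2}\Big[\psi_k(\lambda_j)\,\mathbf 1\{\ip{u_j}{\mu^*}^2\ge\lambda_j\}\Big]-\log3.
\end{equation}
Let $X'$ denote the next $k$ observations. The left side equals $\E\log(\bar p(X'\mid X)/p_0(X'))$. By nonnegativity of the Kullback-Leibler divergence, it can only decrease if we replace $\bar p(\cdot\mid X)$ by the equal mixture of $p_0$, $p_{\sqrt{\lambda_1}u_1}$ and $p_{\sqrt{\lambda_2}u_2}$. Each of these densities is invariant under $X'\mapsto-X'$. So after conditioning on $\mu^*$ and the past, we may compute expectations as if the new segment of the chain were stationary. Keeping the best component of the mixture gives~\eqref{eq:rows}.

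\subsubsection{The limit of the marginal likelihood}

For every $\lambda<s^*(\kappa)$, Theorem~\ref{thm:alg} above threshold supplies an estimator with $\ip u{\mu^*}^2\ge\lambda$ w.h.p. When $s^*=0$, we take $\lambda=0$ instead. Apply~\eqref{eq:rows} along a finite partition of $[\kappa,K]$ and then refine the partition. For $0\le\kappa<K$, this gives
\begin{equation}\label{eq:chain}
\liminf\frac{F(\lfloor Kd\rfloor)-F(n)}d\ge\int_\kappa^K\psi(s^*(x))\,dx=\Phi(K)-\Phi(\kappa).
\end{equation}
The same argument on $[0,\kappa]$ shows that $\liminf F(n)/d\ge\Phi(\kappa)$.

For the reverse inequality, consider $k=\lfloor Kd\rfloor$ observations with $K$ large. Write $s_K=s^*(K)$ and $q_K=s_K/\eta^2$. In terms of mutual information,
\[
F(k)=k\,\E\psi_k(\|\mu^*\|^2)-I(\mu^*;X).
\]
For $q<q_K$, Theorem~\ref{thm:alg} gives an estimator whose squared cosine with $\mu^*$ is at least $q$ w.h.p. If $\mu^*$ were independent of $X$, this event would have probability $(1-q)^{d/2}e^{o(d)}$. The data processing inequality therefore gives $\liminf I(\mu^*;X)/d\ge-\frac12\log(1-q_K)$. Consequently,
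\[
\limsup\frac{F(k)}d-\Phi(K)\le K\big(\psi(\eta^2)-\psi(s_K)\big)-\frac{q_K}2
\le\frac{q_K}2\Big(\frac{\Gamma(\eta^2)}{\Gamma(s_K)}-1\Big).
\]
The last step uses the fixed point equation in the form $K(\eta^2-s_K)\Gamma(s_K)=q_K$. Since $s_K$ is positive and nondecreasing, this equation also shows that $s_K\to\eta^2$. So the right side vanishes as $K\to\infty$. Subtracting~\eqref{eq:chain}, we conclude that $F(n)/d\to\Phi(\kappa)$.

\subsubsection{Estimating the mean}

Suppose that $\ip u{\mu^*}^2\ge s^*+\epsilon$ with probability at least $\epsilon'>0$ along a subsequence. Apply~\eqref{eq:rows} with $k=\lfloor\tau d\rfloor$ to $u$ and to the estimator of Theorem~\ref{thm:alg}. In the limit,
\[
\Phi(\kappa+\tau)-\Phi(\kappa)\ge\tau\Big[\psi(s^*)+\epsilon'\big(\psi(s^*+\epsilon)-\psi(s^*)\big)\Big].
\]
As $\tau\downarrow0$, this contradicts $\Phi'(\kappa)=\psi(s^*)$.

\subsubsection{Estimating the states}

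We now add $\lfloor\tau d\rfloor$ coordinates to each observation, keeping the prior variance $\eta^2/d$ per coordinate. The limit formula applies to the enlarged model. Its value of $F$, divided by the original $d$, converges to
\[
\max_{0\le q<1}\Big\{\kappa\,\psi\big((1+\tau)\eta^2q\big)+\tfrac{1+\tau}2\big(q+\log(1-q)\big)\Big\}.
\]
Set $y^*=\kappa\eta^2\Gamma(s^*)$, so that $q^*=y^*/(1+y^*)$. By the envelope theorem, the derivative of this limit at $\tau=0$ is $\Lambda(y^*)$, where $\Lambda(y):=\frac12(y-\log(1+y))$.

Given $(X,Z)$, the new columns are independent with law $N(0,I_n+\frac{\eta^2}dZZ^T)$. For a unit vector $w$, the expected log-likelihood ratio of $N(0,I_n+yww^T)$ to $N(0,I_n)$ is, per column,
\[
\frac12\Big[\frac y{1+y}\Big(1+\frac{\eta^2}d\ip wZ^2\Big)-\log(1+y)\Big].
\]
This is at least $\Lambda(y)$ whenever $\frac{\eta^2}d\ip wZ^2\ge y$. The estimator $\widehat m/\|\widehat m\|$ achieves any level $y<y^*$ w.h.p., and the level $y=0$ is trivial. Suppose that some estimator achieved a level $y'>y^*$ with probability at least $\epsilon'>0$ along a subsequence. The mixture argument behind~\eqref{eq:rows} would then bound the derivative below by $\Lambda(y^*)+\epsilon'(\Lambda(y')-\Lambda(y^*))$, a contradiction. This proves the second bound of the theorem.

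We next transfer the first two bounds to the uniform prior on the sphere. Both can be phrased as events involving only $(\mu^*/\|\mu^*\|,Z,X)$. Under the Gaussian prior, $\|\mu^*\|$ is independent of the direction, and it lies within $d^{-1/2}$ of $\eta$ with probability bounded below. Given the direction and $Z$, changing the norm from $\eta$ to such a value $\eta'$ shifts the Gaussian matrix $X$ by $O(1)$ in Frobenius norm. By Cauchy-Schwarz, $\mathbb P_\eta(E)^2\le C\,\mathbb P_{\eta'}(E)$ for every event $E$ of this kind. So events of vanishing probability under the Gaussian prior also have vanishing probability under the spherical prior.

Finally, consider the event $L(\widehat Z,Z)<\Err(s^*)-\epsilon$, on which $|\ip{\widehat Z}Z|/n>1-2\Err(s^*)+2\epsilon$. Let $\widehat m$ and $\sigma$ be given by Theorem~\ref{thm:alg} with accuracy $\epsilon^2/2$, or let $\widehat m=0$ if $s^*=0$. By~\eqref{eq:l1}, on this event there is w.h.p.\ a sign $\sigma'$ with $\ip{\sigma'\widehat Z}{\sigma Z-\widehat m}\ge\epsilon n$. Then
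\[
\tfrac1n\|\sigma Z-\widehat m-\epsilon\sigma'\widehat Z\|^2\le1-\Gamma(s^*)-\epsilon^2/2.
\]
So one of the two estimators $\widehat m\pm\epsilon\widehat Z$, after normalization, violates the second bound of the theorem. The event therefore has vanishing probability. \qed

\subsection{Proof of Theorem~\ref{thm:bw}}

We show that a nearly optimal estimate must be close to the corrected iterates, and that these do not nearly solve the Baum-Welch equation. Below, $C$ denotes constants that depend only on $(\kappa,\eta,\rho,b)$.

Let $\Delta=\eta^2-s^*>0$. For $\omega=(\lambda,\rho')$, define
\[
\mathsf n_\omega(h):=\fb(\lambda h;\rho')/\lambda,\qquad
\mathsf y_\omega(h):=\mathsf n_\omega\big(h+\Delta\,\fb(h;\rho)\big),
\]
with $\mathsf n_\omega(h)=R_{\rho'}h$ when $\lambda=0$. By~\eqref{eq:lip}, these maps are uniformly Lipschitz in $h$ and continuous in $\omega$.

A nonzero Baum-Welch estimator can be written as $\widetilde\mu=\lambda x$, where $\lambda>0$, $\|x\|^2=s^*$ and
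\begin{equation}\label{eq:fixed}
x=\tfrac1nX^T\mathsf n_\omega(Xx).
\end{equation}
Since $\|\widetilde\mu\|\le\|X\|_\op/\sqrt n\le C$ w.h.p., we may restrict $\omega$ to a compact set $\Omega=[0,C]\times[-b,b]$.

For $h=sZ+\sqrt s\,g$ as in~\eqref{eq:Gamma}, define the continuous function
\[
\mathcal D(\omega,s):=\min_{c\in\R}\E\big(\mathsf y_\omega(h)_0-c\,\fb_0(h;\rho)\big)^2.
\]
We claim that $\mathcal D(\omega,s^*)>0$. Otherwise $\mathsf y_\omega(h)_0=c\,\fb_0(h;\rho)$ almost surely. This is impossible for $\lambda=0$, where the left side is unbounded. For $\lambda>0$, Fubini's theorem and continuity let us fix the other fields so that the identity holds for all $(h_{-1},h_0,h_1)$. Send $h_1\to\infty$ and $h_{-1}\to-\infty$. The terms $u_0^+$ and $u_0^-$ in~\eqref{eq:fb} then cancel in both chains, leaving
\[
\tanh\big(\lambda(h_0+\Delta\tanh h_0)\big)=c\tanh h_0\qquad\text{for all }h_0.
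\]
Letting $h_0\to\infty$ gives $c=1$. Hence $\lambda\Delta\tanh h_0=(1-\lambda)h_0$ for all $h_0$, which is false. By compactness, $\mathcal D\ge\mathcal D_0>0$ for all $\omega\in\Omega$ and all $s$ near $s^*$.

We also need the following lemma, proved in Appendix~\ref{app:se}.

\begin{lemma}\label{lem:residual}
In the setting of Proposition~\ref{prop:se}, for each fixed $t\ge1$ and uniformly over $\omega\in\Omega$,
\[
\min_{|c|\le C}\frac{\|\mathsf y_\omega(h^t)-c\,m^{t-1}\|}{\sqrt n}\le\sqrt\kappa\,\Big\|\tfrac1nX^T\mathsf y_\omega(h^t)-\mu^t\Big\|+o_P(1),
\]
and $\min_c\frac1n\|\mathsf y_\omega(h^t)-c\,m^t\|^2=\mathcal D(\omega,s_t)+o_P(1)$. The constant $C$ does not depend on $t$ or $s_0$.
\end{lemma}

Fix a small $\delta\in(0,s^*)$. Extend the sample by further observations, and run the algorithm of Section~\ref{sec:alg} with these as the held-out segment, so that $X^\circ=X$. Choose the tuning constants so that the extended sample has fixed point at most $s^*+\delta$. Also choose a step $t$ at which all possible values of $s_{t-1}$ and $s_t$ lie within $\delta$ of $s^*$. As in Section~\ref{sec:proofalg}, Proposition~\ref{prop:se} and Lemma~\ref{lem:residual} apply on each of finitely many events. Orient $x$ and the iterates to correlate nonnegatively with the truth.

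Consider the event that the conclusion of the theorem fails. On it, $\widetilde\mu\ne0$ and $\|x-\mu^*\|^2\le\eta^2-s^*+2\delta$. The same bound holds for $\mu^t$ w.h.p. Up to sign, the midpoint of $x$ and $\mu^t$ is one of two estimators computed from the extended sample. By Theorem~\ref{thm:lower}, its squared error is at least $\eta^2-s^*-2\delta$ w.h.p. The parallelogram law gives
\[
\|x-\mu^t\|\le C\sqrt\delta.
\]
By Theorem~\ref{thm:pop}(a), $\Gamma$ is $\chi$-Lipschitz. The same argument for the states therefore gives $\|m^t-m^{t-1}\|\le C\sqrt{\delta n}$.

Since $\frac dnc_{t-1}\to\eta^2-s_t$, the E-step now shows that $\|X\mu^t-h^t-\Delta m^t\|\le C\sqrt{\delta n}$. Substituting these estimates in~\eqref{eq:fixed} gives
\[
\Big\|\tfrac1nX^T\mathsf y_\omega(h^t)-\mu^t\Big\|\le C\sqrt\delta.
\]
By Lemma~\ref{lem:residual}, $\mathcal D_0\le C\delta+o_P(1)$ on the event under consideration. If $\delta$ is small enough, this event must have vanishing probability. \qed

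\section{Discussion}

For the hidden Markov mixture of two isotropic Gaussians in the proportional regime, a single number $s^*$ determines the optimal error of both estimation and decoding. Above threshold, the fixed points of Baum-Welch, selected from the data in any way, miss the optimal estimation error. A corrected iteration with the same cost per step attains both optimal errors.

The results have definite limits. They are asymptotic, they keep the mixing time fixed, and the deficit in Theorem~\ref{thm:bw} is not explicit. In particular, we do not know whether maximum likelihood has a strictly higher threshold for nontrivial recovery when $\rho\ne0$. The proof of the scaling inequality works for symmetric binary states on any tree, with arbitrary flip probabilities, but it uses the symmetry in an essential way. Deciding which transition matrices lead to a computational gap is a natural next problem.

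\appendix

\section{Proofs of Proposition~\ref{prop:se} and Lemma~\ref{lem:residual}}
\label{app:se}

We have $\|X\|_\op\le C\sqrt n$ w.h.p. On this event, by~\eqref{eq:lip}, one step of~\eqref{eq:cbw} is Lipschitz on bounded sets in $(\mu^t,m^{t-1}/\sqrt n,\eta,\rho)$, uniformly in $n$. We may therefore assume that $\mu^0=\nu$ and that the true parameters are used.

\subsection{Gaussian conditioning}

Fix the number of steps. By Gram-Schmidt, choose orthonormal vectors $v_0,v_1,\ldots\in\R^d$ and $w_0,w_1,\ldots\in\R^n$ such that
\[
\mu^t\in\operatorname{span}(v_0,\dots,v_t),\qquad m^t\in\operatorname{span}(w_0,\dots,w_t).
\]
In case of linear dependence, choose the new vector by any fixed rule. Reveal $(Z,\nu)$, and then $Wv_0,W^Tw_0,Wv_1,\dots$ in this order. Each vector $v_k$ or $w_k$ is determined by what was revealed before it. By induction and orthogonal invariance, the compression of $W$ to the orthogonal complements of the vectors already used is conditionally standard Gaussian.

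Hence the component of $Wv_k$ orthogonal to $w_0,\dots,w_{k-1}$ is conditionally standard Gaussian. Complete it with independent Gaussian coordinates to a vector $g_k\sim N(0,I_n)$ that is independent of the past. In the same way, complete the component of $W^Tw_k$ orthogonal to $v_0,\dots,v_k$ to a vector $\gt_k\sim N(0,I_d)$. All these vectors are independent of each other and of $(Z,\nu)$. The remaining components were revealed earlier, so
\[
Wv_k=g_k+\sum_{l<k}\ip{\gt_l}{v_k}w_l+O_P(1),\qquad
W^Tw_k=\gt_k+\sum_{l\le k}\ip{g_l}{w_k}v_l+O_P(1).
\]
By independence, the terms with larger $l$ are $O_P(1)$, so both sums may be extended to all $l$. Set $G=\sum_kg_kv_k^T$ and $\Gt=\sum_k\gt_kw_k^T$. For $x$ in the span of the $v_k$ and $y$ in the span of the $w_k$, we obtain
\begin{equation}\label{eq:rep}
Wx=Gx+\Gt^Tx+O_P(\|x\|),\qquad W^Ty=G^Ty+\Gt y+O_P(\|y\|).
\end{equation}
Since the $\gt_k$ are finitely many independent Gaussian vectors, we also have
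\begin{equation}\label{eq:Gt}
\Gt^T\Gt y=d\,y+o_P(d\|y\|),\qquad \|\Gt\|_\op=\sqrt d\,(1+o_P(1)),\qquad \Gt^T\mu^*,\ \Gt^T\nu=O_P(1).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:se}}

We prove by induction that
\begin{equation}\label{eq:ind}
\ip{\mu^t}{\mu^*}\to s_t,\qquad\|\mu^t\|^2\to s_t,\qquad h^t=s_tZ+G\mu^t+o_P(\sqrt n).
\end{equation}
For $t=0$, this follows from~\eqref{eq:rep} and~\eqref{eq:Gt}. Assume it at step $t$. Then $G\mu^t=\sum_k\alpha_kg_k$, with random coefficients $\alpha_k=\ip{\mu^t}{v_k}$ that satisfy $\|\alpha\|^2\to s_t$.

We use the uniform ergodic theorem. If a function of a stationary ergodic sequence is continuous in a parameter from a compact set and has an integrable envelope, then its time averages converge uniformly in the parameter. We apply this to the sequence $(Z_i,g_{0i},g_{1i},\dots)_i$, extended to all $i\in\mathbb Z$, with parameter $\alpha$. By~\eqref{eq:lip}, replacing the finite chain by the infinite one changes $\fb$ by $O_P(1)$ in norm. We obtain
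\[
\tfrac1n\ip{m^t}Z\to\Gamma(s_t),\qquad\gamma_t\to\Gamma(s_t),\qquad
\tfrac1n\ip{g_k}{m^t}=\alpha_k\big(1-\Gamma(s_t)\big)+o_P(1),
\]
where the last identity uses Gaussian integration by parts and~\eqref{eq:lip}. The limits for $\|m^t\|_1$ and $\ip{\sign m^t}Z$ follow in the same way. For the latter, we approximate the sign by Lipschitz functions and note that $\fb_0$ has no atom at zero.

The last display gives $\frac1nG^Tm^t=(1-\gamma_t)\mu^t+o_P(1)$, which is the term subtracted in the M-step. By~\eqref{eq:rep},
\begin{equation}\label{eq:mu}
\mu^{t+1}=c_t\Big[\Gamma(s_t)\mu^*+\tfrac1n\Gt m^t\Big]+o_P(1),\qquad c_t\to\bar c_t:=\frac{\kappa\eta^2}{1+\kappa\eta^2\Gamma(s_t)}.
\end{equation}
Using~\eqref{eq:Gt}, we find that
\[
\ip{\mu^{t+1}}{\mu^*}\to\bar c_t\eta^2\Gamma(s_t)=s_{t+1},\qquad
\|\mu^{t+1}\|^2\to\bar c_t^2\Big(\eta^2\Gamma(s_t)^2+\frac{\Gamma(s_t)}\kappa\Big)=s_{t+1},
\]
and also that
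\begin{equation}\label{eq:echo}
\Gt^T\mu^{t+1}=\tfrac dn\,c_tm^t+o_P(\sqrt n).
\end{equation}
This is the term subtracted in the next E-step. Together with~\eqref{eq:rep}, it gives~\eqref{eq:ind} at step $t+1$. \qed

\subsection{Proof of Lemma~\ref{lem:residual}}

By~\eqref{eq:lip}, $|\mathsf y_\omega(h)_0|\le\sum_jb^{|j|}(|h_j|+\Delta)$, and boundary effects are again $O_P(1)$ in norm. The second assertion thus follows from~\eqref{eq:ind} and the uniform ergodic theorem, now with parameter $(\alpha,\omega)$. The same theorem shows that $\frac1n\|\mathsf y_\omega(h^t)-\mathsf y_{\omega'}(h^t)\|^2$ converges uniformly to a continuous function that vanishes when $\omega=\omega'$. By passing to a finite net, it suffices to prove the first assertion for a fixed $\omega$.

Let $y=\mathsf y_\omega(h^t)$, and carry out the conditioning with $y$ in place of $m^t$ at the last step. Integration by parts gives $\frac1nG^Ty=a\mu^t+o_P(1)$, where $a=\E[\partial\mathsf y_\omega(h)_0/\partial h_0]$ satisfies $|a|\le C$. By~\eqref{eq:rep},
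\[
\tfrac1nX^Ty-\mu^t=\tfrac1n\ip Zy\,\mu^*+(a-1)\mu^t+\tfrac1n\Gt y+o_P(1).
\]
Multiply by $\frac nd\Gt^T$, whose operator norm is $\sqrt{\kappa n}\,(1+o_P(1))$. By~\eqref{eq:Gt} and~\eqref{eq:echo}, the right side becomes $y-(1-a)c_{t-1}m^{t-1}+o_P(\sqrt n)$. Since $c_{t-1}\le\eta^2n/d$, the claim follows. \qed

\section{Proof of Lemma~\ref{lem:spectral}}
\label{app:spectral}

We use the following special case of a theorem of Bai and Yao~\cite{BY}. Let $H$ be a compactly supported law on $(0,\infty)$. Let $\Sigma_n$ have eigenvalues $\ell,t_2,\dots,t_n$, where the $t_i$ lie in the support of $H$, their empirical law converges to $H$, and the fixed number $\ell$ lies above the support. Define
\[
\varphi(\ell)=\ell+\kappa\ell\int\frac t{\ell-t}\,dH(t).
\]
If $\varphi'(\ell)>0$, then the top eigenvalue of the sample covariance of $d$ independent $N(0,\Sigma_n)$ vectors converges in probability to $\varphi(\ell)$. We also use that the law of this top eigenvalue depends only on the eigenvalues of $\Sigma_n$, and is stochastically nondecreasing in each of them.

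First take $\rho'=\rho$ and $c=1/(\kappa\eta^2\chi)$ in~\eqref{eq:D}. The eigenvalues of the Toeplitz matrix $R_\rho$ lie in the range of its symbol. By Szeg\H{o}'s theorem, their empirical law converges to a law whose support is that range. So the eigenvalues of $D$ have a limit $H$ as above, supported in $(0,1)$. Since $D(\mathrm{Id}-D)^{-1}=cR_\rho$ and $\frac1n\operatorname{tr}R_\rho^2\to\chi$,
\[
\varphi'(1)=1-\kappa\int\frac{t^2}{(1-t)^2}\,dH(t)=1-\kappa c^2\chi=1-\frac1{\kappa\eta^4\chi}>0.
\]
Fix $\ell_1<\ell_2<1$ above the support of $H$, with $\varphi'>0$ on $[\ell_1,1]$. Raising the top eigenvalue of $D$ to $\ell_1$ shows that
\[
\tfrac1d\|D^{1/2}W\|_\op^2\le\varphi(\ell_1)+o_P(1).
\]

The law of $\|D^{1/2}X\|_\op/\sqrt d$ depends on $\mu^*$ only through its norm, and changing that norm by $o(1)$ changes this quantity by $o(1)$. To bound it below, we may thus take $\mu^*\sim N(0,(\eta^2/d)I_d)$. Given $Z$, the columns of $D^{1/2}X$ are then independent Gaussian vectors with covariance
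\[
\Sigma=D+\tfrac{\eta^2}dD^{1/2}ZZ^TD^{1/2}\succeq D.
\]
The top eigenvalue of $\Sigma$ exceeds $\ell_2$ if $\frac{\eta^2}dZ^TD(\ell_2\mathrm{Id}-D)^{-1}Z>1$. Since $\ell_2-t\le\ell_2(1-t)$, this quadratic form is at least
\[
\frac{c\eta^2}{\ell_2d}\,Z^TR_\rho Z\ \longrightarrow\ \frac{c\eta^2\kappa\chi}{\ell_2}=\frac1{\ell_2}>1,
\]
where the limit holds in probability. Therefore $\frac1d\|D^{1/2}X\|_\op^2\ge\varphi(\ell_2)-o_P(1)$.

As $\varphi(\ell_2)>\varphi(\ell_1)$, there is an $a_0>0$ such that, w.h.p.,
\[
\|D^{1/2}X\|_\op\ge\|D^{1/2}W\|_\op+2a_0\sqrt n.
\]
The matrix $D^{1/2}$ is continuous in $(\rho',c)$ in operator norm, uniformly in $n$. So the same inequality holds, with $a_0$ in place of $2a_0$, on a neighborhood of the chosen point. For a top right singular vector $u$, the bound $\|D\|_\op\le1$ gives
\[
\|D^{1/2}X\|_\op=\|D^{1/2}Xu\|\le|\ip u{\mu^*}|\sqrt n+\|D^{1/2}W\|_\op.
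\]
Hence $|\ip u{\mu^*}|\ge a_0$. \qed

\end{document}
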